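\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xf}{x_{\rm tot}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Clearing a Network-Constrained Demand Response Game with Order-Optimal Rounds and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A balancing market must be cleared by communication when the consumers hold the costs and capacities and the system operator holds the network model. Chen, Shomalzadeh, Scherpen and Monshizadeh cleared such a market at a sublinear rate, provided that its price sensitivity is below a threshold. This paper gives a clearing method for every positive price sensitivity whose squared distance from the variational equilibrium after $k$ rounds is $O(3^{-k})$. The factor $3$ is independent of the number of consumers, the curvature of their costs and the network. In these rounds each consumer gives only yes/no answers, and it exchanges at most an absolute constant times $k$ bits in total. We assume convex costs with Lipschitz derivatives, a convex network model, a secure allocation strictly within the capacities, and public bounds on capacities and marginal costs. The operator solves one convex program per round. We also prove a matching lower bound for deterministic protocols. On a normalized family of markets, the least worst-case mean squared error with $k$ rounds and $B$ bits per consumer is of order $(B/k)^{-\Theta(k)}$, once $B/k$ exceeds an absolute constant.
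\end{abstract}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}ll@{}}
\multicolumn{2}{@{}l}{\textbf{Abbreviations and sets}}\\
DSO & Distribution System Operator\\
v-GNE & variational Generalized Nash Equilibrium\\
$\mathcal N,\mathcal X$ & consumers, secure allocations\\
$\mathcal Q_n^k,\mathcal P_n^k$ & quantity and price grids in round $k$\\
\multicolumn{2}{@{}l}{\textbf{Parameters}}\\
$\alpha,\xf$ & price sensitivity, total flexibility required\\
$\hat x_n,\sigma$ & capacity of consumer $n$, capacity margin\\
$X,P$ & bounds on capacities and marginal costs\\
$R=2^r$ & grid resolution\\
\multicolumn{2}{@{}l}{\textbf{Variables}}\\
$\beta_n,x_n,\lambda$ & bid, allocation, uniform price\\
$y_n^k$ & marginal price assigned to consumer $n$\\
$I_n^k,J_n^k$ & marked quantity and price intervals
\end{tabular}

\section{Introduction}
\IEEEPARstart{B}{alancing} services from small consumers must be procured within minutes, yet no single party has the data needed to allocate them. Each consumer knows its own cost and capacity, while the Distribution System Operator (DSO) knows the network. Every round of messages between them takes time, and every bit sent by a consumer can disclose private information. It is therefore useful to know how few rounds and bits suffice.

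Chen, Shomalzadeh, Scherpen and Monshizadeh \cite{source} model this procurement as a game among $N$ consumers, using the bidding rule of \cite{sharing} and convex network constraints. They clear the market by preconditioned forward-backward splitting \cite{belgioioso}. Their convergence theorem \cite[Proposition~3]{source} requires the price sensitivity to satisfy $\alpha<2/(\kappa(N-1))$, where $\kappa$ is a Lipschitz constant of the marginal costs. It gives convergence to the variational Generalized Nash Equilibrium (v-GNE) and an $O(1/k)$ bound on the smallest squared step in $k$ iterations. It gives no rate for the distance to equilibrium, and the messages are real numbers.

Later work removes the coordinator in a related market \cite{followup}. For general games, recent results include convergence under nonlinear coupling constraints \cite{li} and an $O(1/k)$ residual bound for a relaxed alternating direction method \cite{jia}. Linear rates are known for strongly monotone aggregative games with suitable affine constraints \cite{carnevale}, and for accelerated splitting methods under additional regularity \cite{sadiev}. These rates depend on the conditioning of the problem.

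The equilibrium allocation also solves a separable convex program. Iterative piecewise linear approximation of such programs was studied by Meyer \cite{meyer}, and Hochbaum and Shanthikumar \cite{hochbaum} obtained complexity bounds for linear constraints in terms of their subdeterminants. Tsitsiklis and Luo \cite{tsitsiklis} showed that two parties sharing one variable need $\Theta(\log(1/\varepsilon))$ bits for accuracy $\varepsilon$. For many parties, the closest results that we know are those of Dong \emph{et al.} \cite{dong} and Ghadiri \emph{et al.} \cite{ghadiri}. For $N$ linearly coupled terms of bounded dimension, they use $O(N\log(N/\varepsilon))$ subgradient queries or communicated words, without any condition number. Their queries are sequential, so the resulting bound on rounds grows with $N$.

In this paper, all consumers are queried in parallel. The DSO keeps a staircase approximation of each marginal cost and refines it near the latest operating point. The main observation is that the error of the current staircases is bounded by a small multiple of the errors in earlier rounds. This follows from monotonicity and the triangle inequality, so neither $N$ nor any curvature enters the rate. Our contributions, under Assumptions~\ref{as:cost} and~\ref{as:net} below, are the following:
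\begin{itemize}
\item \textit{Linear convergence for every price sensitivity:} For all $\alpha>0$, the allocation, price and bids converge to the v-GNE at a prescribed linear rate. The market data affect only the prefactor. The DSO solves one convex program over its network constraints in each round.
\item \textit{Constant average communication:} In $k$ rounds each consumer sends $O(k)$ yes/no answers and receives $O(k)$ bits, with constants that depend only on the prescribed rate. For a fixed prefactor, root mean square accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ rounds and $O(\log(1/\varepsilon))$ bits per consumer.
\item \textit{A matching lower bound:} On a family of smooth, well-conditioned markets, no deterministic protocol improves this tradeoff between rounds, bits and error by more than a constant in the exponent.
\end{itemize}

Several tools are borrowed. Zooming quantizers are standard in control \cite{brockett}. Our count of grid points is a one-dimensional analogue of the mesh closure estimate of \cite{binev}, and our count of answers combines doubling search \cite{bentley} with the usual accounting for list splitting \cite{hoffmann}. The lower bound uses pointer chasing \cite{nw}. Round lower bounds for intersecting two monotone curves appear in \cite{branzei,assadi}. They cover randomized protocols but lose a polynomial factor in the number of rounds, which our deterministic bound avoids.

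Section~II sets out the model, and Section~III characterizes the equilibrium. Section~IV contains the algorithm and the main result. Section~V compares it with the earlier method and gives the lower bound. Section~VI concludes, and the longer proofs are in the Appendix.

\textit{Notation and preliminaries:}
We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $t^\pm=\max\{\pm t,0\}$, and $|I|$ for the length of an interval. Logarithms have base $2$. The \emph{dyadic intervals} of a closed root interval are the closed intervals obtained from it by repeated halving, including the root. We use the following consequence of \cite[Theorem~27.4]{rockafellar}. If a proper convex function is finite near some point of a convex set $\mathcal X$ and is minimized over $\mathcal X$ at $\bar x$, then it has a subgradient $v$ at $\bar x$ with $v^\top(x-\bar x)\ge0$ for all $x\in\mathcal X$.

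\section{System model}
\subsection{Market model}
The market is that of \cite{source}. A utility company buys a total flexibility $\xf$ from the consumers $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Given the bids $\beta\in\mathbb R^N$ and a public constant $\alpha>0$, the price and allocations are
\begin{equation}\label{eq:market}
\lambda=\frac{\xf-\one^\top\beta}{\alpha N},\qquad x_n=\alpha\lambda+\beta_n .
\end{equation}
Consumer $n$ can supply any $x_n\in[0,\hat x_n]$ at cost $C_n(x_n)$. Both $C_n$ and $\hat x_n$ are private.

\begin{assumption}\label{as:cost}
Each $C_n$ is convex and differentiable on $[0,\hat x_n]$, and $C_n'$ is $\kappa$-Lipschitz. There are public numbers $X$ and $P$ such that $\hat x_n<X$ and $|C_n'|<P$ on $[0,\hat x_n]$ for all $n$.
\end{assumption}

The bounds $X$ and $P$ are not needed in \cite{source}, whose step sizes use $\kappa$ instead. They may be loose, since the number of rounds will depend on them only logarithmically.

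\subsection{Physical network model}
Let $\mathcal X$ be the set of allocations $x\ge0$ with $\one^\top x=\xf$ that the network can carry securely. Only the DSO knows this set.

\begin{assumption}\label{as:net}
The set $\mathcal X$ is closed and convex. There exist $x^\circ\in\mathcal X$ and $\sigma>0$ with $x^\circ_n\le\hat x_n-\sigma$ for all $n$.
\end{assumption}

In \cite{source}, security is described by affine power flow equations, convex quadratic line limits, and bounds on voltage magnitudes and angles. Then $\mathcal X$ is a projection of a compact convex set, and the strict feasibility assumed there gives $x^\circ$. Our algorithm uses neither $x^\circ$ nor $\sigma$.

\subsection{Communication model}
In a \emph{round}, the DSO sends a message to each consumer, and all consumers reply in parallel. A reply depends on the private data of its sender and on the messages that the sender has received. It is a word of a prefix-free binary code, possibly the empty word, and the code is determined by the earlier messages. After the last round, the DSO outputs an allocation. As in the convergence theorem of \cite{source}, all parties follow the protocol and local computations are exact.

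\section{Game formulation and analysis}
Consumer $n$ chooses $\beta_n$ to minimize $C_n(x_n)-\lambda x_n$. The shared feasible set $K$ consists of the bids whose allocation lies in $\Theta=\{x\in\mathcal X\mid x\le\hat x\}$. Put
\[
\mu=\frac1{\alpha(N-1)} .
\]
By \eqref{eq:market}, the derivative of the objective of consumer $n$ with respect to $\beta_n$ is
\begin{equation}\label{eq:F}
F_n(\beta)=\frac{N-1}{N}\big(C_n'(x_n)+\mu x_n-\lambda\big).
\end{equation}
A v-GNE is a point $\beta^*\in K$ with $(\beta-\beta^*)^\top F(\beta^*)\ge0$ for all $\beta\in K$. Since $F_n$ increases in $\beta_n$, no consumer has a profitable feasible deviation from such a point.

The program below is due to \cite[Lemma~2]{source}, following \cite{sharing}. Using it in both directions gives existence for every $\alpha$.

\begin{proposition}\label{prop:eq}
Under Assumptions~\ref{as:cost} and~\ref{as:net}, the game has exactly one v-GNE for every $\alpha>0$. It is $\beta^*=x^*-\alpha\lambda^*\one$, where $x^*$ solves
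\begin{equation}\label{eq:program}
\min_{x\in\Theta}\ D(x)=\sum_{n}C_n(x_n)+\frac\mu2\|x\|^2
\end{equation}
and $\lambda^*=\big(\mu\xf+\sum_nC_n'(x_n^*)\big)/N$.
\end{proposition}
\begin{proof}
The map $(x,\lambda)\mapsto x-\alpha\lambda\one$ is a bijection from $\Theta\times\mathbb R$ onto $K$. By \eqref{eq:F}, a pair $(x,\lambda)$ gives a v-GNE if and only if
\[
\big(x'-x-\alpha(\lambda'-\lambda)\one\big)^\top\big(\nabla D(x)-\lambda\one\big)\ge0
\]
for all $(x',\lambda')\in\Theta\times\mathbb R$. Here $\lambda'$ is free and $\one^\top(x'-x)=0$. The condition is therefore equivalent to $N\lambda=\one^\top\nabla D(x)$ together with $(x'-x)^\top\nabla D(x)\ge0$ for all $x'\in\Theta$. The latter characterizes the unique minimizer of the strongly convex function $D$ on the nonempty compact convex set $\Theta$.
\end{proof}

\begin{remark}
The restriction on $\alpha$ in \cite{source} reads $\mu>\kappa/2$. Their efficiency result bounds the excess social cost by $\mu\|\bar x\|^2/2$, where $\bar x$ is socially optimal. Hence the restriction excludes the values of $\alpha$ for which that bound is smallest. For such values $F$ need not be monotone. If $N=2$, $C_1''=\kappa$, $C_2''=0$ and $v=(1,2)$, then $v^\top\nabla F\,v=5/(2\alpha)-\kappa/4$, which is negative for $\alpha\kappa>10$.
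\end{remark}

\section{Algorithm design}
We combine the cost and capacity of consumer $n$ in one nondecreasing function,
\[
g_n(a)=\begin{cases}C_n'(a^+)&\text{if }a\le\hat x_n,\\ +\infty&\text{if }a>\hat x_n.\end{cases}
\]
In round $k$, the consumer and the DSO share a finite quantity grid $\mathcal Q_n^k\subset[0,X]$ and a finite price grid $\mathcal P_n^k\subset[-P,P]$. Each grid contains the endpoints of its range. The consumer answers questions of the form
\begin{equation}\label{eq:question}
\text{is } b\le g_n(a)\,\text{?}\qquad a\in\mathcal Q_n^k,\ b\in\mathcal P_n^k .
\end{equation}
The answers determine the staircase
\begin{equation}\label{eq:stair}
g_n^k(a)=\big\lfloor g_n\big(\lfloor a^+\rfloor_{\mathcal Q_n^k}\big)\big\rfloor_{\mathcal P_n^k},
\end{equation}
where the brackets round down to the indicated grid and leave $+\infty$ unchanged. Note that $g_n(a)=+\infty$ exactly when $P\le g_n(a)$. The DSO treats the staircases as block offers and solves
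\begin{equation}\label{eq:dso}
x^k=\operatorname*{argmin}_{x\in\mathcal X}\ \sum_n\int_0^{x_n}g_n^k(a)\,da+\frac\mu2\|x\|^2 .
\end{equation}
Since $g_n^k\le g_n$, the objective is finite near $x^\circ$. The DSO can therefore choose marginal prices $y^k\in\mathbb R^N$ such that
\begin{align}
g_n^k(a)\le y_n^k\le g_n^k(a')&\quad\text{whenever }a<x_n^k<a',\label{eq:sub}\\
(y^k+\mu x^k)^\top(x-x^k)\ge0&\quad\text{for all }x\in\mathcal X.\label{eq:vi}
\end{align}
In particular, $0\le x_n^k\le X$ and $y_n^k\ge-P$.

The grids are then refined around $x_n^k$ and $y_n^k$. Fix $R=2^r$ with an integer $r\ge3$, and take $[0,X]$ or $[-P,P]$ as the root. For a dyadic interval $I$, define
\begin{equation}\label{eq:S}
\mathcal S(I)=\big\{H\text{ dyadic}:R|H|>\max\{|I|,\dist(H,I)\}\big\}.
\end{equation}
This family is finite, contains the root and is closed under taking parents. Let $\mathcal W(I)$ consist of the halves of its members that are not themselves members. These intervals tile the root. They have length $|I|/R$ near $I$ and grow in proportion to their distance from $I$. Algorithm~\ref{alg} lists the steps.

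\begin{algorithm}[t]
\caption{Market clearing by yes/no answers}\label{alg}
\textbf{Initialization:} For all $n$, set $I_n^0=[0,X]$, $J_n^0=[-P,P]$, $\mathcal Q_n^0=\{0,X\}$ and $\mathcal P_n^0=\{-P,P\}$.

\textbf{For $k=1,2,\dots$:}
\begin{enumerate}[leftmargin=*]
\item Each consumer $n$, in parallel:

Forms $\mathcal Q_n^k$ and $\mathcal P_n^k$ by adding to the previous grids the midpoints of the members of $\mathcal S(I_n^{k-1})$ and $\mathcal S(J_n^{k-1})$, respectively. The DSO does the same.

Sends the answers that determine $g_n^k$ (Lemma~\ref{lem:answers}).
\item The DSO:

Computes $x^k$ and $y^k$ from \eqref{eq:dso}--\eqref{eq:vi}.

Marks the interval $I_n^k\in\mathcal W(I_n^{k-1})$ that contains $x_n^k$, taking the left one in a tie.

Marks the interval $J_n^k\in\mathcal W(J_n^{k-1})$ that contains $\min\{y_n^k,P\}$, taking the right one in a tie.

Sends $I_n^k$ and $J_n^k$ to consumer $n$ (Lemma~\ref{lem:chain}).
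\end{enumerate}
\textbf{On stopping:} Settle the price and bids by \eqref{eq:settle}.
\end{algorithm}

One further exchange settles the market after round $k$. The DSO divides $[0,X]$ into $R^k$ equal parts and sends consumer $n$ the left endpoint $\xi_n$ of a part containing $x_n^k$. The consumer divides $[-P,P]$ in the same way and sends the utility company the left endpoint $\pi_n$ of a part containing $C_n'(\min\{\xi_n,\hat x_n\})$. The price and bids are set to
\begin{equation}\label{eq:settle}
\lambda^k=\frac{\mu\xf+\sum_n\pi_n}{N},\qquad \beta^k=x^k-\alpha\lambda^k\one .
\end{equation}
Under \eqref{eq:market}, these bids produce $x^k$ and $\lambda^k$.

Two lemmas control the accuracy and cost of the refinement. We call $I^0,I^1,\dots$ a \emph{chain} if $I^0$ is the root and $I^{j+1}\in\mathcal W(I^j)$ for all $j$.

\begin{lemma}\label{lem:chain}
Let $\theta=1/(R-1)$. Every chain has the following properties for every $k\ge0$.
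\begin{enumerate}[label=\roman*)]
\item Given any points $t^j\in I^j$, either $|I^k|\le\theta^k|I^0|$, or $|I^k|\le\theta^{k-j}\dist(t^j,I^k)$ for some $j<k$.
\item The union of $\mathcal S(I^j)$ over $j<k$ has at most $2(R+1)(r+2)k$ members.
\item The intervals $I^1,\dots,I^k$ can be sent, one at a time, with at most $2(r+2)k$ bits in total.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:answers}
Suppose that $m$ points are added, one at a time and in any order, to the two initial grids of a consumer. Then $6m$ questions of the form \eqref{eq:question} in total suffice to know the answers to all such questions after each addition.
\end{lemma}

In Lemma~\ref{lem:answers}, each question is determined by the grids and the earlier answers. Once an order of addition is agreed, the consumer can generate the questions itself and send all answers of a round in one reply. We can now state the main result.

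\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:cost} and~\ref{as:net} hold, let $\alpha>0$, and let $R=2^r$ with $r\ge3$. Put
\[
q=\frac5{R-1},\qquad \Gamma=\frac{X+4\alpha(N-1)P}{\sigma}.
\]
If Algorithm~\ref{alg} stops after any number $k\ge1$ of rounds, then:
\begin{enumerate}[label=\roman*)]
\item The allocation $x^k$ belongs to $\mathcal X$, and
\begin{equation}\label{eq:rate}
\frac1N\|x^k-x^*\|^2\le X^2\,\Gamma\,q^k .
\end{equation}
\item The price and bids satisfy
\begin{align*}
|\lambda^k-\lambda^*|&\le2\big(\kappa X\sqrt\Gamma+P\big)q^{k/2},\\
\|\beta^k-\beta^*\|^2&=\|x^k-x^*\|^2+N\alpha^2(\lambda^k-\lambda^*)^2 .
\end{align*}
\item During the $k$ rounds, each consumer sends at most $24(R+1)(r+2)k$ yes/no answers and receives at most $4(r+2)k$ bits. Settlement adds $rk$ bits in each direction.
\end{enumerate}
\end{proposition}

The two lemmas and Proposition~\ref{prop:main} are proved in the Appendix. The choice $R=16$ gives $q=1/3$. For $\varepsilon<1$, the root mean square error is then at most $\varepsilon X$ after $\lceil\log_3(\Gamma/\varepsilon^2)\rceil$ rounds. We have not optimized the constants.

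\begin{remark}
The bounds in iii) are cumulative, so one message may be longer than the average. Every iterate satisfies the balance and network constraints. As in \cite{source}, an iterate may exceed a private capacity, and \eqref{eq:rate} bounds the excess. Problem \eqref{eq:dso} has the same network constraints as the projection in \cite{source}, but it also has $O(k)$ blocks per consumer for fixed $R$.
\end{remark}

\begin{remark}
The DSO learns a coarse staircase of each marginal cost, but its questions concentrate at the equilibrium. Indeed, $R|I_n^{k+1}|\le\max\{|I_n^k|,|x_n^{k+1}-x_n^k|\}$, so $I_n^k$ shrinks to $x_n^*$. Every $H\in\mathcal S(I_n^k)$ lies within distance $(R+1)|H|$ of $I_n^k$. Hence even an infinite run places only finitely many grid quantities outside any neighborhood of $x_n^*$. In particular, the answers locate a capacity $\hat x_n>x_n^*$ only up to an interval of positive length.
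\end{remark}

\section{Case study}
We examine two families of markets analytically.

\subsection{Comparison with forward-backward clearing}
Take $N\ge3$ consumers with linear costs, and suppose that no inequality constraint is active at $\beta^*$. Start the algorithm of \cite{source} with zero multipliers, a common step size $\rho$, and a small error $\beta^0-\beta^*$ orthogonal to $\one$. Its update is then $\beta\mapsto\beta-\rho F(\beta)$. By \eqref{eq:F}, each iteration multiplies the error by $1-\rho/(\alpha N)$.

The step size condition of \cite{source} implies $\rho<2\eta_F/\kappa_F^2$, where their monotonicity and Lipschitz constants satisfy $\eta_F\le1/(\alpha N)$ and $\kappa_F\ge(N-1)/(\alpha N)$. The factor therefore exceeds $1-2/(N-1)^2$. With these step sizes, reducing the error by a factor $\varepsilon$ takes $\Omega(N^2\log(1/\varepsilon))$ iterations, whereas the rate in \eqref{eq:rate} does not depend on $N$.

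\subsection{Optimality of Algorithm~\ref{alg}}
Let $N$ be even, $\alpha=1/(N-1)$, $\xf=N$ and $\hat x_n=2$. Place the consumers in pairs on $N/2$ feeders of capacity $2$, so that
\[
\mathcal X=\{x\ge0\mid x_{2i-1}+x_{2i}=2,\ i=1,\dots,N/2\}.
\]
Let $\mathcal F_N$ be the family of these markets with twice continuously differentiable costs satisfying $C_n(0)=0$, $1\le C_n'\le3$ and $0\le C_n''\le1$. Both assumptions hold with $\kappa=\sigma=1$ and $X=P=4$. Moreover, $\mu=1$, so $\alpha$ lies in the range allowed in \cite{source}.

\begin{proposition}\label{prop:lower}
Consider a deterministic protocol on $\mathcal F_N$ with $k\ge1$ rounds, in which each consumer sends at most $B\ge1$ bits. Put $\bar k=\min\{k,2B\}$. On some market in $\mathcal F_N$, its output $x$ satisfies
\begin{equation}\label{eq:lower}
\frac1N\|x-x^*\|^2\ge\frac18\Big(2+\frac B{\bar k}\Big)^{-320\bar k}.
\end{equation}
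The messages and computations of the DSO are unrestricted.
\end{proposition}

The proof is in the Appendix. On $\mathcal F_N$ we have $\Gamma=20$, so \eqref{eq:rate} bounds the same error by $320q^k$. Given $B/k\ge1080$, choose the largest $r$ with $24(R+1)(r+2)\le B/k$. Then $r\ge3$ and $q\le(B/k)^{-c}$ for an absolute constant $c>0$. The upper and lower bounds thus agree up to constants in the exponent and the prefactor, uniformly in $N$.

In particular, since $\bar k\log(2+B/\bar k)\le3B$, root mean square accuracy $\varepsilon$ requires $B=\Omega(\log(1/\varepsilon))$ with any number of rounds. If $B=O(\log(1/\varepsilon))$, then \eqref{eq:lower} also forces $k=\Omega(\log(1/\varepsilon))$. Algorithm~\ref{alg} attains both orders at once.

\section{Conclusion}
Under convexity, strict feasibility of the capacities and public range bounds, the demand response game can be cleared for every price sensitivity at a linear rate that does not depend on the market. A constant average number of yes/no answers per consumer and round suffices. The resulting worst-case tradeoff between rounds and bits is optimal among deterministic protocols, up to constants in the exponent. We have not treated messages of fixed length, inexact solution of the DSO problem, or private constraints that couple several time periods.

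\appendix
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $H^{j}$ be the parent of $I^{j}$ for $j\ge1$. Since $I^{j}\notin\mathcal S(I^{j-1})$ and $H^j\in\mathcal S(I^{j-1})$, we have
\begin{align}
R|I^{j}|&\le\max\{|I^{j-1}|,\dist(I^{j},I^{j-1})\},\label{eq:c1}\\
2R|I^{j}|&>\max\{|I^{j-1}|,\dist(H^{j},I^{j-1})\}.\label{eq:c2}
\end{align}

\noindent i) Put $h=|I^k|$. If $R|I^{j+1}|\le|I^j|$ for all $j<k$, the first alternative holds. Otherwise let $j<k$ be the last index at which this inequality fails, and put $p=k-j$. By \eqref{eq:c1},
\[
R^ph\le\dist(I^{j+1},I^j).
\]
If $p=1$, the right side is at most $\dist(t^j,I^k)$, and the second alternative holds. If $p\ge2$ and the second alternative fails for both $j$ and $j+1$, then
\begin{align*}
R^ph&\le|t^j-t^{j+1}|<\big((R-1)^p+(R-1)^{p-1}+1\big)h\\
&=\big(R(R-1)^{p-1}+1\big)h\le R^ph,
\end{align*}
a contradiction.

\noindent ii) Fix a dyadic length $h$. Call $j<k$ \emph{eligible} if $|I^j|<Rh$, and let $V_j$ be the closed $(R+1)h$-neighborhood of $I^j$ in $\mathbb R$. If $\mathcal S(I^j)$ has a member of length $h$, then $j$ is eligible and this member lies in $V_j$. The number of members of length $h$ in the union is thus at most $1/h$ times the measure of the union of the eligible $V_j$.

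Add these sets in increasing order of $j$. If $|I^j|\ge h$, then $V_j$ adds measure at most $|I^j|+2(R+1)h$. If $|I^j|<h$, then $j\ge1$ and $2|I^j|\le h$, so $j-1$ is eligible by \eqref{eq:c2}. Also by \eqref{eq:c2}, the convex hull of $I^{j-1}\cup H^j$ is longer than $I^{j-1}$ by at most $2(R+1)|I^j|$. Hence $V_j$ adds at most this much measure.

Now fix $j$, divide these increments by $h$, and sum over $h$. The first case occurs for $h=2^{-p}|I^j|$ with $0\le p<r$, and the second for $h=2^p|I^j|$ with $p\ge1$. The sum is at most
\[
\sum_{p=0}^{r-1}\big(2^p+2(R+1)\big)+2(R+1)\le2(R+1)(r+2).
\]
Summing over $j<k$ proves ii).

\noindent iii) By \eqref{eq:c2}, $p_j=\log(R|I^j|/|I^{j-1}|)$ is a nonnegative integer. Send it in unary with $p_j+1$ bits. This determines $h=|H^j|$. The interval $H^j$ lies in the corresponding set $V_{j-1}$, whose length is less than $(3R+2)h\le4Rh$. There are thus at most $8R$ candidates for $I^j$, and $r+3$ further bits identify it. Finally,
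\[
\sum_{j=1}^kp_j=rk+\log(|I^k|/|I^0|)\le rk,
\]
so the total is at most $(2r+4)k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:answers}]
Merge the two increasing grids into one list in which a price $b$ precedes a quantity $a$ exactly when $b\le g_n(a)$. This is possible because $g_n$ is nondecreasing. The list encodes all answers, and initially it is $(-P,0,P,X)$.

A new quantity lies between two consecutive grid quantities. Suppose that $s$ prices stand between these two in the list. The new quantity splits them into groups of sizes $s_1$ and $s_2$, and comparing $s_1$ with any threshold takes at most one question. Ask first whether $s_1\le s/2$. Then find $t=1+\min\{s_1,s_2\}$ by testing $t<2$, $t<4$, and so on, followed by bisection. This takes at most $2+2\log t$ questions in all.

Let $\Phi$ be the sum of $\log(1+s)$ over all gaps between consecutive grid quantities. The insertion raises $\Phi$ by
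\[
\Delta=\log\frac{(1+s_1)(1+s_2)}{1+s_1+s_2}\ge\log t-1,
\]
so it costs at most $4+2\Delta$ questions. Inserting a price does not lower $\Phi$. Suppose that $m_Q$ quantities and $m_P$ prices are inserted. Initially $\Phi=1$, and finally $\Phi\le1+m_P$, because $\log(1+s)\le s$ for integers $s\ge0$. The quantities therefore cost at most $4m_Q+2m_P$ questions. Exchanging the roles of the grids, the prices cost at most $4m_P+2m_Q$. The total is at most $6m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Define $(x^0,y^0)$ by \eqref{eq:dso}--\eqref{eq:vi} with the initial grids. Put $g_n^\infty=g_n$ and $x^\infty=x^*$. By Proposition~\ref{prop:eq}, $x^\infty$ solves \eqref{eq:dso} for $k=\infty$, so some $y^\infty$ satisfies \eqref{eq:sub} and \eqref{eq:vi}. Since the grids are nested, $g_n^k\le g_n^l$ for $0\le k<l\le\infty$.

\smallskip\noindent\textit{Step 1: Bounding the prices.}
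For $0\le l\le\infty$, write $y^l=\tilde y^l+\gamma^l$, where $\tilde y_n^l=\min\{y_n^l,P\}\in[-P,P]$. If $\gamma_n^l>0$, then \eqref{eq:sub} forces $g_n(a)=+\infty$ for all $a>x_n^l$. In that case $x_n^l\ge\hat x_n\ge x_n^\circ+\sigma$. Using \eqref{eq:vi} at $x^\circ$, we obtain
\begin{align*}
\sigma\one^\top\gamma^l&\le(\gamma^l)^\top(x^l-x^\circ)\\
&\le(\tilde y^l+\mu x^l)^\top(x^\circ-x^l)\le(2P+\mu X)\xf .
\end{align*}
Since $\xf\le NX$ and $\sigma\le X$, it follows that
\begin{equation}\label{eq:G}
\sum_nX(2P+\gamma_n^l)\le G:=\mu NX^2\Gamma .
\end{equation}

\smallskip\noindent\textit{Step 2: Comparing two rounds.}
For $k<l\le\infty$, define
\[
p_n(k,l)=(x_n^k-x_n^l)(y_n^k-y_n^l)
\]
and $E(k,l)=\sum_np_n(k,l)^-$. Adding \eqref{eq:vi} for $k$ at $x^l$ and for $l$ at $x^k$ gives $\sum_np_n(k,l)\le-\mu\|x^k-x^l\|^2$. Consequently,
\begin{align}
\mu\|x^k-x^l\|^2&\le E(k,l),\label{eq:E1}\\
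\sum_n|p_n(k,l)|&\le2E(k,l).\label{eq:E2}
\end{align}

\smallskip\noindent\textit{Step 3: Locating a negative product.}
Suppose that $p_n(k,l)<0$, and omit the index $n$ in this step. We claim that $y^k<y^l$ and that
\begin{equation}\label{eq:alt}
x^k,x^l\in I^k\qquad\text{or}\qquad y^k,y^l\in J^k .
\end{equation}
If $x^k<a<x^l$ for some $a$, then $y^k\le g^k(a)\le g^l(a)\le y^l$, contrary to the sign of the product. Hence $0\le x^l<x^k$ and $y^k<y^l$.

Let $a$ be the left endpoint of $I^k$. It belongs to $\mathcal Q^k$, and $a<x^k$ by the tie rule. If $x^l\ge a$, the first case of \eqref{eq:alt} holds. Otherwise $x^l<a<x^k$, and \eqref{eq:sub} gives
\[
\lfloor g(a)\rfloor_{\mathcal P^k}=g^k(a)\le y^k<y^l\le g^l(a)\le g(a).
\]
Thus $g(a)$ is finite, so $y^l<P$, and no grid price lies in $(y^k,y^l]$. By the tie rule, the right endpoint of $J^k$ is a grid price greater than $y^k$. It therefore exceeds $y^l$, and the second case holds.

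\smallskip\noindent\textit{Step 4: Charging earlier rounds.}
Again let $p_n(k,l)<0$. In the first case of \eqref{eq:alt}, apply Lemma~\ref{lem:chain}~i) with $t^j=x_n^j$. If $|I_n^k|\le\theta^kX$, then
\[
|p_n(k,l)|\le\theta^kX(y_n^l-y_n^k)\le\theta^kX(2P+\gamma_n^l).
\]
Otherwise there is $j<k$ such that
\[
|x_n^k-x_n^l|\le\theta^{k-j}\min\{|x_n^j-x_n^k|,|x_n^j-x_n^l|\}.
\]
Multiplying by $|y_n^k-y_n^l|\le|y_n^j-y_n^k|+|y_n^j-y_n^l|$ yields
\begin{equation}\label{eq:charge}
|p_n(k,l)|\le\theta^{k-j}\big(|p_n(j,k)|+|p_n(j,l)|\big).
\end{equation}

In the second case of \eqref{eq:alt}, apply the lemma to the price chain with $t^j=\tilde y_n^j$. If $|J_n^k|\le2P\theta^k$, then $|p_n(k,l)|\le2PX\theta^k$. Otherwise, note that $\dist(\tilde y_n^j,J_n^k)\le\dist(y_n^j,J_n^k)$. The preceding argument, with $x$ and $y$ exchanged, gives \eqref{eq:charge} for some $j<k$.

Summing over $n$ and using \eqref{eq:G} and \eqref{eq:E2}, we arrive at
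\[
E(k,l)\le\theta^kG+2\sum_{j<k}\theta^{k-j}\big(E(j,k)+E(j,l)\big).
\]
Induction on $k$, simultaneously for all $l>k$, now gives
\[
E(k,l)\le\theta^kG\Big(1+4\sum_{j=0}^{k-1}5^j\Big)=(5\theta)^kG=q^kG .
\]
Taking $l=\infty$ in \eqref{eq:E1} proves i).

\smallskip\noindent\textit{Step 5: Settlement and communication.}
Since $x_n^*\le\hat x_n$, we have $|\min\{\xi_n,\hat x_n\}-x_n^*|\le|\xi_n-x_n^*|$. Hence
\[
|\pi_n-C_n'(x_n^*)|\le\kappa|x_n^k-x_n^*|+(\kappa X+2P)R^{-k}.
\]
Average over $n$ and use \eqref{eq:rate}, the Cauchy--Schwarz inequality, $\Gamma\ge1$ and $R^{-k}\le q^{k/2}$. This gives the price bound in ii). The identity for the bids follows from $\one^\top(x^k-x^*)=0$.

By Lemma~\ref{lem:chain}~ii), at most $4(R+1)(r+2)k$ points are added to the two grids of a consumer. Lemma~\ref{lem:answers} bounds the answers by six times this number. Lemma~\ref{lem:chain}~iii), applied to both chains, bounds the bits received. Each of $\xi_n$ and $\pi_n$ takes one of $R^k=2^{rk}$ values. This proves iii).
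\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We describe the construction for consumers $1$ and $2$ and repeat it on every feeder.

\smallskip\noindent\textit{Step 1: Encoding a tree in the costs.}
Take a complete $4$-ary tree of finite depth greater than
\[
L=32\bar k\log(2+B/\bar k).
\]
Label the children of each internal node by $s\in\{-3,-1,1,3\}$. Each internal node $w$ carries a pointer $s_w$ to one child. Consumer $1$ owns the pointers at even depths, and consumer $2$ owns those at odd depths. An \emph{input} of a consumer is an assignment of its pointers.

Put $h_d=32^{-d}$. Give a node $w$ of depth $d$ the interval $[c_w-h_d,c_w+h_d]$, where the root has center $0$ and child $s$ of $w$ has center $c_w+sh_{d+1}$. The intervals of the children tile $[c_w-h_d/8,c_w+h_d/8]$. Fix a continuously differentiable $\psi$ that equals $1$ on $[-1/8,1/8]$, vanishes outside $(-1,1)$ and satisfies $|\psi'|\le3/2$. For $n=1,2$, let
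\[
\phi_n(t)=\sum_{w\text{ owned by }n}3s_wh_{d(w)+1}\,\psi\Big(\frac{t-c_w}{h_{d(w)}}\Big),
\]
where $d(w)$ is the depth of $w$. At each $t$, at most one term has a nonzero derivative, so $|\phi_n'|\le27/64<1/2$. Since $\phi_n(\pm1)=0$, also $|\phi_n|\le1/2$. For $t\in[-1,1]$, define
\begin{align*}
C_1'(1+t)&=2+t/2-\phi_1(t),\\
C_2'(1-t)&=2-t/2+\phi_2(t).
\end{align*}
With $C_n(0)=0$, these costs are admissible in $\mathcal F_N$.

Along $(x_1,x_2)=(1+t,1-t)$, the objective of \eqref{eq:program} has derivative $3t-\phi_1(t)-\phi_2(t)$. Let $\ell$ be the leaf reached by following the pointers from the root. At $t=c_\ell$, the terms of the ancestors of $\ell$ sum to $3c_\ell$, and all other terms vanish. Therefore $x_1^*=1+c_\ell$.

\smallskip\noindent\textit{Step 2: Densities.}
An adversary maintains a current node $w$, initially the root, and a set of inputs for each consumer. All these inputs agree with the replies fixed so far, and their pointers lead from the root to $w$. The \emph{density} of a consumer is the fraction of assignments of its pointers in the subtree of $w$ that extend to a member of its set. Its \emph{deficiency} is minus the logarithm of the density. We use two facts.

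First, given the earlier rounds, the adversary can fix a reply of some length $b$ while raising the deficiency of its sender by at most $b$. Indeed, the densities of the sets of inputs that produce the various replies sum to at least the old density. The numbers $2^{-b}$ for these replies sum to at most one, by Kraft's inequality.

Second, let the owner of $w$ have density $\tau$, and let the other consumer have deficiency $\delta$. Moving to child $s$, and keeping only the inputs of the owner with $s_w=s$, changes these numbers to $\tau_s$ and $\delta_s\ge0$. They satisfy
\begin{equation}\label{eq:dens}
\sum_s\tau_s\ge4\tau,\qquad\sum_s\delta_s\le\delta .
\end{equation}
The first inequality holds because the assignments with $s_w=s$ contribute at most $\tau_s/4$ to $\tau$. The second holds because a set of assignments is contained in the product of its projections onto the four subtrees.

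\smallskip\noindent\textit{Step 3: Fixing the replies.}
The adversary skips a round for this pair if both codes contain only the empty word. At most $\bar k$ rounds remain, since the pair sends at most $2B$ bits. Each of them is handled in two phases, one for each reply.

Put $j_0=0$. Before phase $i$, we maintain that the owner of the current node, called the \emph{listener}, has density $\tau\ge1/2$. The other consumer, called the \emph{speaker}, has deficiency at most $1+j_{i-1}$. Fix the reply of the speaker by the first fact, and let $b_i$ be its length. The deficiency of the speaker is now at most $u=1+j_{i-1}+b_i$. Put $j_i=\lceil\log(2u)\rceil$, and descend $2j_i-1$ levels as follows.

At a node of the listener, \eqref{eq:dens} gives $\sum_s(\delta_s+u/4)\le2u$ and $\sum_s\tau_s\ge4\tau$. Some child therefore satisfies
\[
\delta_s+\frac u4\le\frac{u}{2\tau}\,\tau_s .
\]
Move to it, and replace $(u,\tau)$ by $(\delta_s+u/4,\tau_s)$. Then $u$ still bounds the deficiency of the speaker, and $u/\tau$ is at most half its old value. The displayed inequality also gives $\tau_s\ge\tau/2$. At a node of the speaker, move to the child with the largest density of the speaker and keep $u$. By \eqref{eq:dens}, neither density decreases.

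The descent passes $j_i$ nodes of the listener and ends at a node of the speaker. There $u\le u/\tau\le1$, by the choice of $j_i$, and $\tau\ge2^{-1-j_i}$. The invariant thus holds for phase $i+1$ with the roles exchanged. In particular, two consecutive phases fix one reply of each consumer.

\smallskip\noindent\textit{Step 4: Bounding the depth.}
Since $\log(1+j)\le1+j/2$ for $j\ge0$, we have
\begin{align*}
j_i&\le2+\log(1+j_{i-1})+\log(1+b_i)\\
&\le j_{i-1}/2+3+\log(1+b_i).
\end{align*}
There are at most $2\bar k$ phases, and $\sum_ib_i\le2B$. Summing and using concavity gives
\[
\sum_ij_i\le12\bar k+4\bar k\log(1+B/\bar k)\le L/2 .
\]
The depth $d=\sum_i(2j_i-1)$ therefore satisfies $d+1\le L$. The same estimate applies to every initial sequence of phases, so the adversary never reaches a leaf.

At the end, the owner of the current node has density at least $1/2$. At least two values of its pointer are therefore still possible. Every leaf below a child has its center within $h_{d+1}/8$ of the center of that child. The two resulting values of $x_1^*$ thus differ by more than $h_{d+1}$, and one of them is at distance at least $32^{-L}/2$ from the output $x_1$.

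Run this adversary on all feeders, round by round. A reply depends only on the input of its sender and on earlier messages, so every combination of the remaining inputs gives the same output. Choosing an unfavorable input on each feeder yields
\[
\|x-x^*\|^2\ge\frac N2\cdot\frac{32^{-2L}}4=\frac N8\Big(2+\frac B{\bar k}\Big)^{-320\bar k}.\qedhere
\]
\end{proof}

\end{document}
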